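# The Resolution Limit of Bayesian MIDAS Penalized Regressions with Almon Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a lag profile the Group Lasso priors of Mogliani and Simoni (2021) can recover when the lag window $C$ and the Almon degree $p$ grow with the sample size $T$. The model has one relevant predictor, which is stationary and Gaussian. With penalty $\lambda\le\sqrt T$, the posterior has an explicit effective degree $n$ that never exceeds $(2/\pi)\log(T/\lambda)$, however large $p$ is. This gives a lower bound on the loss in terms of $\lim n^2/C$, valid for any number of irrelevant predictors. The bound is the exact limiting loss when the predictors are independent copies, the model is not too large and $1/\lambda$ grows at most polynomially. For a fixed number of such predictors, boundedly overlapping windows and geometrically decaying weights, we obtain three sharp thresholds. Consistency is achievable exactly when $C=o(\log^2T)$ under the original penalties, $C=o(T)$ under unconstrained marginal likelihood tuning, and $C=o(T^2)$ after orthonormalizing each group.

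*Keywords:* MIDAS regressions, Almon lag, Group Lasso, Posterior contraction, Lower bounds

*JEL:* C11, C22, C53

## 1. Introduction

A mixed-data sampling (MIDAS) regression summarizes many high-frequency lags of a predictor by a few parameters (Ghysels et al., 2007). The polynomial of Almon (1965) is a convenient summary, because the model stays linear and the degree can be raised when the lag profile requires it. Long windows are common. A year of daily lags already outnumbers the quarters in most macroeconomic samples.

Mogliani and Simoni (2021; MS hereafter) collect the standardized Almon regressors of each predictor in one group and give it a Group Lasso prior, with or without a spike at zero. For the spike-and-slab version, they prove contraction at a nearly minimax rate while allowing the groups to grow. Their theorem assumes a bound on the Almon coefficients. A forecaster, however, has beliefs about the lag weights, and moderate weights can have exponentially large Almon coefficients. It is therefore natural to ask whether the theorem extends to bounded weights, and whether a higher degree lets the procedure recover a simple geometric lag.

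In this paper, we show that both answers are negative, and we measure the failure. We consider Gaussian errors and one relevant stationary Gaussian predictor. Our main result is that the posterior with degree $p$ and penalty $\lambda$ does no better than a polynomial fit of degree $n$, the largest number in $[0,p]$ such that
$$
n\int_0^{\pi/2}\left(\frac{2}{1+\sqrt{1-(n/p)^2\sin^2\varphi}}\right)^{1/2}d\varphi\le\log(T/\lambda).
$$
For independent predictors, under growth conditions on the model size and on $1/\lambda$, it does exactly as well. For example, take a white noise predictor with weights $\rho^c$, a penalty in the range of MS, a window $C$ of order $\log^2T$, and $p/\log T\to\infty$. The share of the signal variance that the posterior misses is then asymptotically
$$
\exp\left(-\frac{4}{\pi^2}\,\frac{1+\rho}{1-\rho}\,\frac{\log^2T}{C}\right).\tag{1}
$$

We next ask whether a much smaller penalty helps. It helps only in part. Under the spike-and-slab prior with any hyper-prior on the penalties, or under marginal likelihood tuning with not too many predictors, a polynomial of degree $p\gg\log T$ costs as much as $p^2$ free parameters. The table gives the windows over which some degree and penalty recover a geometrically decaying profile. It assumes a fixed number of independent predictors and windows that span a bounded number of low-frequency periods.

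| Regressors | Penalty | Consistency is achievable if and only if |
|---|---|---|
| Standardized Almon | At least a negative power of $T$, as in MS | $C=o(\log^2T)$ |
| Standardized Almon | Free with a spike, or marginal likelihood | $C=o(T)$ |
| Orthonormalized by group | Free, or marginal likelihood | $C=o(T^2)$ |

Existing theory for related procedures mainly provides upper bounds (Ning et al., 2020; Babii et al., 2022; Mogliani and Simoni, 2024). The last two papers use orthogonal lag bases, and Simon and Tibshirani (2012) advocate orthonormalizing groups. The remedy in the last row is thus known, and our contribution is the exact price of omitting it. The lower bounds for Laplace priors of Castillo et al. (2015) and Castillo and Mismer (2018) arise from many null coordinates, whereas ours arise inside a single group. Closer in spirit are the logarithmic rates of van der Vaart and van Zanten (2011) for very smooth Gaussian priors, and the study of estimated prior scales by Szabó et al. (2013).

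The proofs draw on approximation theory. The exponential ill-conditioning of monomials is classical (Beckermann, 2000). Shen and Serkh (2023) show that it is harmless for interpolation on $[0,1]$ at precision $e^{-L}$ up to degree about $L/\log(3+2\sqrt2)$. We find the resolution at the endpoint for all degrees beyond that one. Polynomials bounded on a grid are studied by Coppersmith and Rivlin (1992) and, with a second constraint on a larger interval, by Adcock and Shadrin (2021). The projection that describes our limit is, up to signs, the discrete Laguerre kernel, which Borodin and Olshanski (2017) obtain as a limit of orthogonal polynomial kernels without a coefficient constraint.

Section 2 sets out the model and the priors. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Bayesian MIDAS regressions with a growing lag window

### 2.1. Setup

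There are $G$ predictors, each observed $m$ times per period. Let $X_j$ be the $T\times C$ matrix with entries $x_{j,t-c/m}$, for $t=1,\dots,T$ and $c=0,\dots,N$, where $N:=C-1$. Only the first predictor is relevant:
$$
y=X_1w_{0,T}+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\sigma_0^2I_T).
$$
We omit the intercept. Weight vectors are extended by zeros and viewed as elements of $\ell^2=\ell^2(\{0,1,\dots\})$. For a real polynomial $P$, let $w[P]:=(P(c/N))_{c\le N}$, and let $\|P\|_1$ be the sum of the absolute values of its coefficients.

Fix a degree $p\le N$ and put $g:=p+1$. The block $Z_j$ has the standardized columns $X_jw[u^i]/d_{j,i}$ for $i=0,\dots,p$, where $d_{j,i}:=\|X_jw[u^i]\|/\sqrt T$. Using $c^i$ instead of $(c/N)^i$ gives the same columns. A coefficient vector $\theta_j\in\mathbb R^g$ thus implies the lag weights
$$
w_j(\theta):=w[P_j],\qquad P_j(u):=\sum_{i=0}^p\theta_{j,i}u^i/d_{j,i}.
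$$
The quantities $C$, $m$, $p$ and $G$ may all depend on $T$.

### 2.2. Group Lasso priors

The BMIDAS-AGL model of MS is
$$
y\mid\theta,\sigma^2\sim\mathcal N(Z\theta,\sigma^2I_T),\qquad
\theta_j\mid\tau,\sigma^2\sim\mathcal N(0,\sigma^2\tau_j^2I_g),\qquad
\lambda_j^2\tau_j^2\sim\chi^2_{g+1},
$$
independently over $j$, with $\sigma^2\sim\text{Inv-Gamma}(a_1,b_1)$ for fixed $a_1>1$ and $b_1>0$. Given $\sigma$, the density of $\theta_j$ is proportional to $\exp(-\lambda_j\|\theta_j\|/\sigma)$.

In the BMIDAS-AGL-SS model, each $\tau_j$ is replaced by zero with probability $\pi_0$, where $\pi_0\sim\text{Beta}(c_0,1)$. We take $G\le c_0\le3G^v$ for a fixed $v\ge1$, which includes the choice of MS. Our results cover both models unless stated otherwise.

The theory of MS requires $1\le\lambda_j\lesssim\sqrt{\log T}$. Their algorithm estimates the penalties by marginal likelihood subject to $\lambda_j\ge e^{-5}$. When the penalties depend on the data, we study the plug-in posterior. We write $\widehat\lambda$ for an unconstrained estimate, that is, any point of $(0,\infty]^G$ at which the marginal likelihood is at least half its supremum. Here $\lambda_j=\infty$ means $\tau_j=0$.

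## 3. Theoretical properties

**Assumption 3.1.** (i) The error is independent of the predictors, and $\sigma_0>0$ is fixed. (ii) At the high frequency, $x_1$ is a centered stationary Gaussian sequence with a fixed spectral density, bounded away from zero and infinity. (iii) $C\to\infty$, $\log C=O(\log T)$ and $q:=\lceil C/m\rceil=o(\sqrt T)$.

**Assumption 3.2.** The $G$ predictors are independent copies of $x_1$.

Let $\Sigma$ be the autocovariance operator of $x_1$ on $\ell^2$, so that $\kappa^{-1}I\le\Sigma\le\kappa I$ for some $\kappa$. With $\|w\|_\Sigma^2:=\langle w,\Sigma w\rangle$, define
$$
R_1(\theta):=\|w_1(\theta)-w_{0,T}\|_\Sigma^2,\qquad R(\theta):=R_1(\theta)+\sum_{j\ge2}\|w_j(\theta)\|_\Sigma^2.
$$
Under Assumption 3.2, $R$ is the excess mean squared forecast error on a new draw of the predictors. That assumption is needed only for upper bounds. The lower bounds concern $R_1$ and leave the distribution of the other predictors free.

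A property holds *with high posterior probability* if its posterior probability tends to one in probability. The posterior is *consistent* if $R\le\delta$ with high posterior probability for every $\delta>0$.

### 3.1. The effective degree and the limiting loss

**Definition 1.** For $a\in[0,1]$ and $L\in[0,\infty]$, let
$$
J(a):=\int_0^{\pi/2}\left(\frac{2}{1+\sqrt{1-a^2\sin^2\varphi}}\right)^{1/2}d\varphi,\qquad
n(p,L):=\max_{0\le a\le1}\min\{ap,\;L/J(a)\}.
$$
We call $n(p,L)$ the effective degree.

The function $J$ increases from $\pi/2$ to $\log(3+2\sqrt2)$. Hence $n(p,L)=p$ as long as $p\le L/J(1)\approx0.567L$. For larger $p$, the effective degree solves $nJ(n/p)=L$ and increases to $2L/\pi\approx0.637L$.

**Definition 2.** Let $\mathcal L_c$ be the Laguerre polynomials, so that the functions $e^{-t/2}\mathcal L_c(t)$ form an orthonormal basis of $L^2(0,\infty)$. For $w\in\ell^2$, put $\widehat w(t):=\sum_cw(c)e^{-t/2}\mathcal L_c(t)$. For $s\in[0,\infty]$, let
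$$
\mathcal V_s:=\{w:\widehat w=0\text{ a.e. on }(s,\infty)\},\qquad
D_s(w_0):=\min_{w\in\mathcal V_s}\|w-w_0\|_\Sigma^2.
$$

We have $D_\infty(w_0)=0$, while $D_0(w_0)=\|w_0\|_\Sigma^2$ is the loss from ignoring the predictor. For white noise of unit variance, $D_s(w_0)=\int_s^\infty\widehat w_0^{\,2}$.

We say that $w_0$ has *short memory* if it is nonzero and $w_0(c)=O(\rho^c)$ for some $\rho<1$. Since $|\mathcal L_c(t)|\le e^{2\sqrt{c|t|}}$, the function $\widehat w_0$ is then entire. It follows that $D_s(w_0)>0$ for every finite $s$.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $w_{0,T}\to w_0$ in $\ell^2$. Let the penalties be arbitrary, possibly data dependent, subject to $\lambda_1\ge\underline\lambda$ for a nonrandom $\underline\lambda=\underline\lambda_T\in(0,\sqrt T]$. Suppose that*
$$
\limsup_{T\to\infty}\;n\big(p,\log(T/\underline\lambda)\big)^2/C\le s<\infty.
$$
*Then, for every $\delta>0$, $R_1(\theta)\ge D_s(w_0)-\delta$ with high posterior probability. The posterior mean and the coordinatewise posterior median satisfy the same bound with probability tending to one.*

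The theorem places no restriction on $G$ or $p$. It covers both the penalties analyzed by MS and those they estimate. For these penalties, consistency at a short-memory profile requires $C=o(\log^2T)$. If $C/\log^2T\to\infty$, the procedure asymptotically does no better than ignoring the predictor.

The bound also holds when the value and slope at the last lag are restricted to zero through the basis $u^i-1-i(u-1)$, $2\le i\le p$. The next theorem shows that, without such restrictions, it is exact.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, let $w_{0,T}\to w_0$ in $\ell^2$, and let $Gg(q+\log T)=o(T)$. Let all penalties equal a nonrandom $\lambda\in[T^{-A},\sqrt T]$, with $A$ fixed. If $n(p,\log(T/\lambda))^2/C\to s\in[0,\infty]$, then for every $\delta>0$,*
$$
|R(\theta)-D_s(w_0)|\le\delta\quad\text{with high posterior probability.}
$$

In particular, $p=N$ gives consistency when $C=o(\log^2T)$. For autoregressive predictors, the limit has a closed form.

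**Corollary 3.1.** *If $x_1$ is an AR(1) process with coefficient $\phi\in(-1,1)$ and unit innovation variance, and $w_0(c)=\rho^c$ with $|\rho|<1$, then*
$$
D_s(w_0)=\frac{1}{(1-\phi\rho)^2}\left(\frac1{1-\phi^2e^{-s}}+\frac{\rho^2}{1-\rho^2}\right)\exp\left(-s\,\frac{1+\rho}{1-\rho}\right).
$$

Setting $\phi=0$ gives (1). The loss is not a consequence of misspecification, as the following example shows.

**Example.** Let $x_1$ be unit white noise, and take
$$
C=\lfloor\log^2T\rfloor,\quad p=\lfloor0.9\log T\rfloor,\quad G=\lceil e^{\log^2T}\rceil,\quad c_0=G^2,\quad\lambda_j=2\sqrt{\log T}.
$$
Choose the other blocks orthogonal to the columns of $X_1$. Let $\widehat w_0$ be the indicator of $(0.5,0.8)$. By Proposition A.1(ii) with $L_T=\infty$, there are Almon polynomials of degree at most $p$ whose weights $w_{0,T}$ converge to $w_0$. With these true weights, the model is correctly specified.

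Since $\|Z_j\|_{op}^2\le gT<T\log T$, Assumptions 4.1–4.3 of MS hold, except for the coefficient bound in their Assumption 4.1(iii). Their squared contraction rate would be $\log^2T/T$. However, Theorem 3.1 applies with $s=4/\pi^2<0.5$, so that $D_s(w_0)=\|w_0\|^2=0.3$. By Lemma A.3, the in-sample loss $\|Z(\theta-\theta_0)\|^2/T$ is at least $0.3-o(1)$, which is the whole signal variance. The coefficient bound in Theorem 4.1 of MS therefore cannot be replaced by a bound on the lag weights.

### 3.2. Unconstrained tuning of the penalties

Theorem 3.1 leaves open the use of exponentially small penalties. In BMIDAS-AGL, sending the penalties to zero simply removes the shrinkage. We consider instead two schemes that can still discard a predictor:

- **(H)** BMIDAS-AGL-SS, with penalties that do not depend on $y$ and are either fixed or drawn from an arbitrary hyper-prior, independently of the other parameters.
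- **(E)** Either model, with penalties $\widehat\lambda$.

**Theorem 3.3.** *Let Assumption 3.1 hold, and use scheme (H) or (E).*

*(i) Let $w_{0,T}$ converge in $\ell^2$ to a short-memory $w_0$, and under (E) let $G\log T\le T$. If $\liminf C/T>0$, then for some $\delta>0$ and any degrees $p$, $R_1\ge\delta$ with high posterior probability. If $C/T\to\infty$, this holds for every $\delta<\|w_0\|_\Sigma^2$.*

*(ii) Let $p/\log T\to\infty$, and under (E) let $G\log T=o(\min\{p^2,T\})$. There are $\delta>0$ and true weights given by a polynomial of degree $p$, with $\|w_{0,T}\|\le1$, such that $R_1\ge\delta\min\{p^2/T,1\}$ with high posterior probability.*

The reason is that one scale serves the whole group. Reaching degree $k$ requires $\log\tau_1$ of order $k$. This inflates about $k$ directions of the prior by a factor exponential in $k$, and lowers the log marginal likelihood by an amount of order $k^2$. A short-memory profile needs $k\gg\sqrt C$, so its cost exceeds the number of unrestricted lag coefficients.

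Both parts are sharp, and both obstacles come from the coordinates within a group. By *orthonormalizing* we mean replacing each $Z_j$ by a basis of its column space with $Z_j'Z_j=TI_g$. This leaves the set of possible lag weights unchanged.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, with $G$ and $q$ bounded. Each statement holds for the indicated penalties and also for $\widehat\lambda$.*

*(i) Let $w_{0,T}\to w_0$ in $\ell^2$ and $p/\sqrt C\to\infty$. The posterior is consistent if $p=o(\sqrt T)$ and $\lambda_j=e^{-p}$. After orthonormalizing, it is consistent if $p=o(T)$ and $\lambda_j=g$.*

*(ii) Let the true weights be given by a polynomial of degree at most $p$, with $\|w_{0,T}\|\le1$ and $\log T\le p\le\sqrt T$. If $\lambda_j=e^{-4p}/C$, then $R\le Mp^2/T$ with high posterior probability, for a constant $M$. After orthonormalizing, $\lambda_j=1$ gives $R\le Mp\log T/T$.*

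A degree as in part (i) exists when $C=o(T)$, and after orthonormalizing when $C=o(T^2)$. The last range is also maximal. Orthonormalizing requires $p<T$, and Proposition A.1(i) then rules out consistency at a short-memory profile along any subsequence on which $C/T^2$ is bounded away from zero. This completes the table in the Introduction.

## 4. Concluding remarks

With a Group Lasso prior on standardized Almon regressors, the penalty limits the resolution of the lag profile. Under the penalties of MS, raising the degree beyond $0.567\log T$ increases the effective degree by only about 12%. Freeing the penalty extends the admissible window from order $\log^2T$ to order $T$, and orthonormalizing extends it to order $T^2$. Orthonormalizing requires no change to the Gibbs sampler.

These results are asymptotic. They concern what can be gained by raising the degree, and do not conflict with the good performance that MS report for cubic polynomials. Our upper bounds require fewer coefficients than observations. Whether the limit $D_s(w_0)$ is also attained when $G$ is much larger than $T$ remains open.

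## Appendix

The letter $K$ denotes a positive constant that does not depend on $T$ and may change between occurrences. Inequalities are meant for large $T$.

### A.1. Polynomials with bounded coefficients

Besides the Paley–Wiener theorem, we use three known results.

- **(F1)** (Boas, 1954.) An entire function $\Phi$ of exponential type at most $b$, bounded by $S$ on $\mathbb R$, satisfies $|\Phi(z)|\le Se^{b|\operatorname{Im}z|}$ on $\mathbb C$ and $|\Phi'|\le bS$ on $\mathbb R$. Unless it vanishes identically, it has $O(r)$ zeros in $|z|\le r$.
- **(F2)** (Coppersmith and Rivlin, 1992.) A polynomial of degree $d\le N$ that is bounded by one at the points $c/N$, $0\le c\le N$, is bounded by $Ke^{Kd^2/N}$ on $[0,1]$, with $K$ absolute.
- **(F3)** (Hörmander, 1990, Theorem 4.4.2.) If $U$ is subharmonic on $\mathbb C$ and $\int|h|^2e^{-2U}<\infty$, then $\bar\partial v=h$ has a solution with $\int|v|^2e^{-2U}(1+|z|^2)^{-2}\le\int|h|^2e^{-2U}$.

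**Lemma A.1.** *Let $0<s<\infty$ and $w\in\ell^2$.*

*(i) If $w(c)=F(c)$ for an entire $F$ with $|F(z)|\le Ke^{2\sqrt{s|z|}}$, then $w\in\mathcal V_s$.*

*(ii) If $w\in\mathcal V_s$, then $w(c)=F(c)$ for an entire $F$, real on $\mathbb R$, with $|F(z)|\le Ke^{2\sqrt s\,|\operatorname{Im}\sqrt z|}$.*

*Proof.* For complex $z$, put $\mathcal L_z(t):=\sum_k\binom zk(-t)^k/k!$. At nonnegative integers this is the Laguerre polynomial, and $w(c)=\int_0^\infty\widehat w(t)e^{-t/2}\mathcal L_c(t)\,dt$.

(i) The $k$th forward difference of $c\mapsto\mathcal L_c(t)$ at zero is $(-t)^k/k!$. Hence
$$
\mu_k:=\int_0^\infty(-t)^ke^{-t/2}\widehat w(t)\,dt=k!\,\Delta^kF(0)=\frac{(k!)^2}{2\pi i}\oint\frac{F(z)\,dz}{z(z-1)\cdots(z-k)}.
$$
For large $k$, integrating over $|z|=k^2/s$ gives $|\mu_k|\le K(k!)^2e^{2k}(s/k^2)^k\le Kks^k$. The Fourier transform of $e^{-t/2}\widehat w(t)1_{t>0}$ is analytic in a strip around $\mathbb R$. By the bound on $\mu_k$, its Taylor series extends it to an entire function of exponential type at most $s$. The Paley–Wiener theorem gives $\widehat w=0$ on $(s,\infty)$.

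(ii) Let $F(z):=\int_0^s\widehat w(t)e^{-t/2}\mathcal L_z(t)\,dt$. For $0<r<1$,
$$
\left|\binom zk\right|\le\binom{|z|+k-1}{k}\le(1-r)^{-|z|}r^{-k}.
$$
Thus $|\mathcal L_z(t)|\le(1-r)^{-|z|}e^{s/r}$ for $0\le t\le s$. Taking $r=\sqrt{s/|z|}$ for large $|z|$ gives $|F(z)|\le Ke^{2\sqrt{s|z|}}$.

For real $z>0$, the function $f=\mathcal L_z$ solves $tf''+(1-t)f'+zf=0$. Therefore $E:=f^2+tf'^2/z$ satisfies $E(0)=1$ and $E'=(2t-1)f'^2/z\le2E$. It follows that $|\mathcal L_z(t)|\le e^t$. So $F(x^2)$ is bounded on $\mathbb R$, and (F1) applies. ∎

The next lemma constructs the potential that governs a polynomial constrained on $[0,1]$, on the unit circle and in degree.

**Lemma A.2.** *For $0<a\le1$ there are a continuous subharmonic function $U_a\ge0$ on $\mathbb C$ and a closed arc $\Gamma_a$ of the unit circle, empty if $a=1$, such that:*

*(i) $U_a$ vanishes on $[0,1]$ and is harmonic off $[0,1]\cup\Gamma_a$;*

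*(ii) $U_a\le J(a)$ on the unit circle, with equality on $\Gamma_a$;*

*(iii) $U_a(z)=a^{-1}\log|z|+O(1)$ at infinity, and $U_a(z)=2|\operatorname{Im}\sqrt z|+O(|z|^{3/2})$ at zero.*

*Proof.* The map $\zeta=a(1+z)/(1-z)$ sends $[0,1]$ to $[a,\infty]$, the circle to the imaginary axis, and $\infty$ to $-a$. Put $b:=\sqrt{1-a^2}$. Let $\Gamma_a$ be the preimage of $I:=[-ib,ib]$, where $I$ is taken to be empty if $a=1$.

On $\mathbb C\setminus I$, let $\eta$ be the branch of $\sqrt{\zeta^2+b^2}$ that is asymptotic to $\zeta$. It takes values in $[1,\infty)$ exactly on $[a,\infty)$. With the principal square root, define
$$
\psi(\zeta):=\frac{\sqrt2}{(1+\eta)\sqrt{1-\eta}},\qquad U_a:=\operatorname{Re}\int_\zeta^a\psi.
$$
The function $\psi$ is holomorphic off $I\cup[a,\infty)$, except for a simple pole at $-a$ with residue $1/a$. Since $\psi(\bar\zeta)=\overline{\psi(\zeta)}$, its periods around $I$ and $-a$ are imaginary. So $U_a$ is well defined, harmonic and symmetric about the real axis. The residue gives the expansion at $z=\infty$. The expansion at $z=0$ follows from $\psi=(2a(a-\zeta))^{-1/2}(1+O(|\zeta-a|))$ and $a-\zeta=-2az/(1-z)$.

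On both sides of $[a,\infty)$, $\psi$ is imaginary, so $U_a=0$ there. Since $\psi=O(|\zeta|^{-3/2})$, the function $U_a$ is also continuous at $z=1$. On both sides of $I$, $\psi$ is real and $d\zeta$ is imaginary. Thus $U_a$ is constant around $I$. The substitution $\zeta=a\cos\varphi$ gives its value at $\zeta=0$:
$$
\int_0^a\frac{\sqrt2\,d\zeta}{\sqrt{1+\eta}\,\sqrt{a^2-\zeta^2}}=J(a).
$$
For $\zeta=iy$ with $y>b$, we have $\eta=it$ with $t>0$, and $\arg\psi=-\frac12\arctan t$. Hence $\partial_yU_a=\operatorname{Im}\psi<0$, which proves (ii).

The minimum principle gives $U_a\ge0$, so the sub-mean inequality holds on $[0,1]$. At an interior point of $I$, $\eta$ equals some $t\in(0,1)$ on the right and $-t$ on the left. The horizontal derivative $-\operatorname{Re}\psi$ therefore jumps by
$$
\sqrt{\frac2{1-t^2}}\left(\frac1{\sqrt{1-t}}-\frac1{\sqrt{1+t}}\right)>0.
$$
So $U_a$ is subharmonic across $I$. The two endpoints are removable by continuity. ∎

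Let $\mathcal P(p,L)$ be the set of real polynomials of degree at most $p$ with $\|P\|_1\le e^L$.

**Proposition A.1.** *Let $N\to\infty$ and $n_T:=n(p_T,L_T)$.*

*(i) Suppose $\limsup n_T^2/N\le s<\infty$. If $P_T\in\mathcal P(p_T,L_T)$, every weak limit point of $w[P_T]$ lies in $\mathcal V_s$. Consequently, if $w_{0,T}\to w_0$,*
$$
\liminf_{T\to\infty}\ \inf_{P\in\mathcal P(p_T,L_T)}\|w[P]-w_{0,T}\|_\Sigma^2\ge D_s(w_0).
$$

*(ii) Suppose $\liminf n_T^2/N>s>0$ and $w\in\mathcal V_s$. There are $\delta>0$ and $P_T\in\mathcal P(p_T,L_T-\delta\sqrt N)$ such that $w[P_T]\to w$ in $\ell^2$.*

*Proof of (i).* The second claim follows from the first by weak compactness and lower semicontinuity of the norm. For the first, pass to a subsequence along which $w[P_T]$ converges weakly to $w$. The weights then converge pointwise and are bounded by some $M$. Since $\mathcal V_s$ increases with $s$, we may also assume that $n_T^2/N\to s$ and $p_T/\sqrt N\to b\in[\sqrt s,\infty]$.

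Fix $\nu>\sqrt s$. By Lemma A.1(i), it suffices to find an entire $F$ with
$$
F(c)=w(c),\qquad|F(z)|\le Ke^{2\nu\sqrt{|z|}},\tag{A1}
$$
and then to let $\nu$ decrease to $\sqrt s$.

*Case 1: $b<\infty$.* By (F2), $|P_T|\le K$ on $[0,1]$. If $b=\sqrt s$, take $a=1$. Otherwise $n_T<p_T$, so that $L_T/\sqrt N\to\sqrt s\,J(\sqrt s/b)$, and we take $a$ with $\sqrt s/b<a<\min\{\nu/b,1\}$.

In both cases $p_T<\nu\sqrt N/a$, and $|P_T|\le e^{\nu\sqrt NJ(a)}$ on $\Gamma_a$. The maximum principle for $\log|P_T|-\nu\sqrt NU_a$ off $[0,1]\cup\Gamma_a$ gives
$$
|P_T(z/N)|\le K\exp\{\nu\sqrt N\,U_a(z/N)\}.
$$
The right side converges locally uniformly to $Ke^{2\nu|\operatorname{Im}\sqrt z|}$. Montel's theorem gives (A1).

*Case 2: $b=\infty$.* Now $L_T/\sqrt N\to\pi\sqrt s/2$. Choose $\alpha>\pi\sqrt s/2$, $\beta>4\alpha/\pi$ and $\gamma>0$ with $\beta+\gamma<2\nu$. The even function $f_T(x):=P_T(\tanh^2(x/\sqrt N))$ is analytic and bounded by $e^{\alpha\sqrt N}$ on the strip $|\operatorname{Im}x|\le h:=\pi\sqrt N/4$. With $\operatorname{sinc}v:=\sin v/v$, put
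$$
\tilde f_T(x):=\int_{\mathbb R}f_T(x+v)\,\frac{\sin\beta v}{\pi v}\,\operatorname{sinc}^2(v/h)\,dv,\qquad x\in\mathbb R.
$$
This convolution extends to an even entire function of exponential type at most $\beta+2/h$. Indent the path below $v=0$, split the sine into two exponentials, and move the two integrals to $\operatorname{Im}v=\pm h$. The pole contributes $f_T(x)$, and therefore
$$
\sup_{\mathbb R}|\tilde f_T-f_T|\le Ke^{\alpha\sqrt N-\beta h}\to0.
$$

Let $\Phi_T(x):=\tilde f_T(x)\operatorname{sinc}^{\lfloor\gamma\sqrt N\rfloor}(x/\sqrt N)$. This even function has type at most $2\nu$. With $B:=e^{2\alpha/\gamma}$, it is bounded by one for real $|x|\ge B\sqrt N$. At the nodes $x_c:=\sqrt N\operatorname{artanh}\sqrt{c/N}$, $0\le c<N$, it is bounded by $M+1$. For fixed $c$, we have $x_c\to\sqrt c$ and $\Phi_T(x_c)\to w(c)$.

We claim that $S_T:=\sup_{\mathbb R}|\Phi_T|$ is bounded. As long as $x_c\le B\sqrt N$,
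$$
\frac{dx_c}{dc}=\frac1{2\sqrt c\,(1-c/N)}\le\frac{\cosh^2B}{2\sqrt c}.
$$
So for some constant $x_*$, every point of $[x_*,B\sqrt N]$ is within $1/(4\nu)$ of a node. By (F1), $|\Phi_T(x)|\le M+1+S_T/2$ for all real $|x|\ge x_*$.

Suppose that $S_T\to\infty$ along a subsequence. Then the supremum is attained in $[-x_*,x_*]$. By (F1) and Montel's theorem, $\Phi_T/S_T$ has a nonzero limit of exponential type, bounded on $\mathbb R$, that vanishes at every $\sqrt c$. This limit has at least $r^2$ zeros in $|z|\le r$, contrary to (F1).

Thus $S_T$ is bounded, and a subsequence of $\Phi_T$ converges to an even entire function. Writing that function as $F(x^2)$ gives (A1). ∎

*Proof of (ii).* We solve the problem near zero, cut the solution off, and correct it by (F3), which is a standard device.

Choose $\sqrt s<\nu<\nu'$ with $n_T\ge\nu'\sqrt N$. By Definition 1, some $a_T'\in(0,1]$ satisfies $a_T'p_T\ge\nu'\sqrt N$ and $L_T\ge\nu'\sqrt NJ(a_T')$. Round $a_T'$ up to a point $a$ of a fixed, sufficiently fine, finite subset of $(0,1]$. Since $J$ is uniformly continuous, for some $\delta>0$,
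$$
\nu\sqrt N/a+1\le p_T,\qquad\nu\sqrt NJ(a)\le L_T-2\delta\sqrt N.\tag{A2}
$$
As $a$ takes finitely many values, the constants below do not depend on it.

Let $U:=\nu\sqrt NU_a$. Take $F$ from Lemma A.1(ii), and put $f(z):=F(Nz)e^{-\sqrt Nz}$. With $y:=|\operatorname{Im}\sqrt z|$, we have $\operatorname{Re}z=|z|-2y^2$. Lemma A.2(iii) gives
$$
|f(z)|e^{-U(z)}\le K\exp\left\{\sqrt N\left(-2(\nu-\sqrt s)y+2y^2-|z|+K|z|^{3/2}\right)\right\}\le Ke^{-\sqrt N|z|/2}
$$
on $|z|\le2r$, for a small fixed $r<1/2$.

Let $0\le\chi\le1$ be smooth, equal to one on $|z|\le r$ and supported in $|z|\le2r$. Then $|f\bar\partial\chi|e^{-U}\le Ke^{-r\sqrt N/2}$. By (F3), there is $v$ with
$$
\bar\partial v=f\bar\partial\chi,\qquad\int|v|^2e^{-2U}(1+|z|^2)^{-2}\le Ke^{-r\sqrt N}.
$$
The function $P:=\chi f-v$ is entire. By the last bound and the growth of $U$, it is a polynomial of degree less than $\nu\sqrt N/a+1$.

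Fix $r'>0$ so that $\nu U_a$ varies by at most $r/4$ on every disc $\mathcal D$ of radius $r'$ with center $z$, $|z|\le1$. The Cauchy–Pompeiu formula gives
$$
|v(z)|\le K\left(\|v\|_{L^2(\mathcal D)}+\sup_{\mathcal D}|\bar\partial v|\right)\le Ke^{U(z)-r\sqrt N/4}.
$$
On the unit circle $P=-v$, so (A2) gives $|P|\le e^{L_T-2\delta\sqrt N}$ there. Since $\deg P=O(\sqrt N)$, Cauchy's estimates give $\|P\|_1\le e^{L_T-\delta\sqrt N}$.

On $[0,1]$ we have $U=0$. Hence, uniformly in $c\le N$,
$$
P(c/N)=w(c)\chi(c/N)e^{-c/\sqrt N}+O(e^{-r\sqrt N/4}).
$$
Dominated convergence gives convergence to $w$ in $\ell^2$. Taking real parts of the coefficients yields $P_T$. ∎

We also need the elementary bound
$$
\|P\|_1\le(8e)^d\,\|w[P]\|\qquad\text{if }\deg P\le d\le N.\tag{A3}
$$
For $d\ge1$, interpolate at $d+1$ grid points with spacing $\lfloor N/d\rfloor/N\ge1/(2d)$. The $i$th Lagrange polynomial has coefficient norm at most $(4d)^d/(i!\,(d-i)!)$. These norms sum to $(8d)^d/d!\le(8e)^d$.

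### A.2. Bounds on the design and the posterior

**Lemma A.3.** *Let Assumption 3.1 hold. Uniformly over $(w,a)$ in a nonrandom subspace of dimension $o(T/q)$,*
$$
\|X_1w+a\varepsilon\|^2/T=(1+o_P(1))\,(\|w\|_\Sigma^2+a^2\sigma_0^2).
$$
*Under Assumption 3.2, the same holds for $\sum_jX_jw_j+a\varepsilon$, with $\sum_j\|w_j\|_\Sigma^2$ on the right. Moreover, with probability tending to one, $1/(2\kappa)\le d_{1,i}^2\le2\kappa C$ for all $i\le p$.*

*Proof.* Each high-frequency date belongs to at most $q$ windows. For a unit vector $z$, the Cauchy–Schwarz inequality therefore gives $\operatorname{Var}(z'X_1w)\le\kappa q\|w\|^2$. Normalize so that the entries of the Gaussian vector $Y$ in question have unit variance. Its covariance matrix then has trace $T$ and norm at most $\kappa^2q$. Bernstein's inequality for weighted chi-squares gives
$$
\Pr\left(\left|\|Y\|^2/T-1\right|>\delta\right)\le2e^{-\delta^2T/(Kq)},\qquad0<\delta\le1.
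$$
On a subspace of dimension $d$, the norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net of the unit sphere with at most $9^d$ points. A union bound proves the first two claims. The last follows from a union bound over $i$, because $1\le\|w[u^i]\|^2\le C$ and $\log C=o(T/q)$. ∎

Whenever $\|w_{0,T}\|$ is bounded, it follows that with probability tending to one,
$$
\|y\|^2\le KT,\qquad\frac{\|\theta_1\|}{K\sqrt C}\le\|P_1\|_1\le K\sqrt C\,\|\theta_1\|\quad\text{for all }\theta_1.\tag{A4}
$$

For a positive definite $\Omega$, let $m_\Omega$ be the density of $\mathcal N(0,\sigma^2\Omega)$ mixed over the prior of $\sigma^2$:
$$
m_\Omega(y)\propto(\det\Omega)^{-1/2}(2b_1+y'\Omega^{-1}y)^{-T/2-a_1}.
$$
The marginal likelihood given $\tau$ is $m_\tau:=m_{\Omega_\tau}$, where $\Omega_\tau:=I+\sum_j\tau_j^2Z_jZ_j'$. Thus
$$
\frac{m_\tau(y)}{m_0(y)}=(\det\Omega_\tau)^{-1/2}Q_\tau,\qquad1\le Q_\tau\le\bar Q:=\left(1+\frac{\|y\|^2}{2b_1}\right)^{T/2+a_1}.\tag{A5}
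$$

**Lemma A.4.** *For every $y$, design and vector of penalties,*
$$
\mathbb E[\|\theta_1\|^2\mid\tau,y]\le\tau_1^2(g+1)(2b_1+\|y\|^2),\qquad
\mathbb E[\tau_1^2\mid y]\le\frac{4\log\bar Q+2(g+1)}{\lambda_1^2}.
$$

*Proof.* Given $(\tau,\sigma,y)$, the vector $\theta$ is Gaussian. Its mean minimizes $\|y-Z\theta\|^2+\sum_j\|\theta_j\|^2/\tau_j^2$, so the first block of the mean has squared norm at most $\tau_1^2\|y\|^2$. The covariance of $\theta_1$ is at most $\sigma^2\tau_1^2I_g$. The inverse gamma posterior of $\sigma^2$ given $\tau$ has mean at most $2b_1+\|y\|^2$. This proves the first bound.

For the second, condition on $\tau_2,\dots,\tau_G$ and on $\tau_1\ne0$, and put $\xi:=\lambda_1^2\tau_1^2$. By (A5), its posterior is the $\chi^2_{g+1}$ law reweighted by $Q_\tau$ and by a decreasing function of $\xi$. A decreasing weight cannot increase the mean of an increasing function. Hence the posterior mean of $e^{\xi/4}$ is at most $\bar Q\,2^{(g+1)/2}$. Jensen's inequality completes the proof. ∎

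**Lemma A.5.** *Let Assumption 3.1 hold, with $\log^2T\le E_T\le T$ and $T\|w_{0,T}\|^2\le ME_T$. Use scheme (H), or scheme (E) with $G\log T\le E_T$. There is a constant $A$, not depending on the sequences $E_T$, $p$ or $w_{0,T}$, with the following property. If $p\ge k:=\lceil A\sqrt{E_T}\rceil$, then $\|P_1\|_1\le e^{6k}$ with high posterior probability.*

*Proof.* Put $\widetilde\Omega_\tau:=(\Omega_\tau^{-1}+T^{-2}I)^{-1}$ and $\widetilde m_\tau:=m_{\widetilde\Omega_\tau}$. On the event (A4),
$$
\frac{m_\tau(y)}{\widetilde m_\tau(y)}\le\frac{\left(1+\|y\|^2/(2b_1T^2)\right)^{T/2+a_1}}{\det(I+\Omega_\tau/T^2)^{1/2}}\le\frac{K}{\det(I+\tau_1^2Z_1Z_1'/T^2)^{1/2}}.
$$
Since $kq=o(T)$, Lemma A.3, (A3) and (A4) show that the first $k$ columns of $Z_1$ have smallest singular value at least $(8e)^{-k}/(K\sqrt C)$, with probability tending to one. Now $\log(8e)<3.1$ and $k\ge A\log T$. For large $A$ and $\tau_1\ge e^{5k}$, the matrix $\tau_1Z_1/T$ therefore has $k$ singular values of at least $e^k$. Consequently,
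$$
m_\tau(y)\le Ke^{-k^2}\widetilde m_\tau(y)\qquad\text{whenever }\tau_1\ge e^{5k}.
$$

Let $f_0$ be the true density of $y$ given the predictors, let $f_*$ be the density of $\mathcal N(0,\sigma_0^2I)$, and put $\mu:=X_1w_{0,T}$. With probability tending to one,
$$
\log\frac{f_0(y)}{f_*(y)}=\frac{\|\mu\|^2+2\mu'\varepsilon}{2\sigma_0^2}\le KE_T.
$$
Restricting $\sigma^2$ to $[\sigma_0^2,\sigma_0^2(1+1/T)]$ shows that $m_0\ge f_*/(KT)$.

Let $\nu$ be a finite measure, of total mass $|\nu|$, that does not depend on $y$. Each $\widetilde m_\tau$ is a probability density. So Markov's inequality gives $\int\widetilde m_\tau(y)\,d\nu\le T|\nu|f_0(y)$ with probability at least $1-1/T$. Altogether, with probability tending to one,
$$
\int_{\tau_1\ge e^{5k}}m_\tau(y)\,d\nu(\tau)\le|\nu|\,e^{KE_T-k^2}m_0(y),\tag{A6}
$$
where $K$ does not depend on $A$.

Under both schemes, the marginal likelihood is at least $m_0(y)/2$. Under (E) this holds by definition. Under (H) it holds because $\tau=0$ has prior probability $c_0/(c_0+G)\ge1/2$. Under (H), we may take $\nu$ in (A6) to be the prior of $\tau$. For large $A$, this gives $\tau_1<e^{5k}$ with high posterior probability.

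Under (E), it suffices to show that $\sup_{\tau_1\ge e^{5k}}m_\tau(y)/m_0(y)\to0$. If some $\tau_j>e^{T^2}$, then (A5) bounds the ratio by $\bar Qe^{-T^2}\to0$. Otherwise, round each $\tau_j^2$ up to the grid $\{(T^2gG)^{-1}(1+1/T)^i:i\ge0\}$, and call the result $\tau'$. At most $T^{4G}$ vectors $\tau'$ arise. Since $\|Z\|_{op}^2\le TgG$,
$$
\Omega_\tau\le\Omega_{\tau'}\le(1+2/T)\Omega_\tau,
$$
and so $m_\tau\le e\,m_{\tau'}$. Applying (A6) to the counting measure on these vectors, and using $G\log T\le E_T$, gives the claim for large $A$.

Finally, if $\tau_1<e^{5k}$, Lemma A.4 and (A4) give $\mathbb E[\|P_1\|_1^2\mid\tau,y]\le KC^2Te^{10k}=o(e^{12k})$. Markov's inequality completes the proof. ∎

**Lemma A.6.** *Consider either choice of regressors, with $\max_j\|Z_j\|_{op}\le H\sqrt T$. Let $\theta^*$ vanish outside the first group, let $r\in(0,1]$ and $\lambda>0$, and suppose that $\varrho:=r+\|y-Z\theta^*\|/\sqrt T$ lies in a fixed compact subset of $(0,\infty)$. Put*
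$$
\Lambda:=\log(TG)+\lambda\|\theta^*\|+Gg\log\left(2+\frac{GgH}{\lambda r}\right).
$$
*With all penalties equal to $\lambda$, and also with $\widehat\lambda$, the event $\|y-Z\theta\|^2\le T\varrho^2e^{K\Lambda/T}$ has posterior probability at least $1-1/T$.*

*Proof.* Let $\mathcal B$ be the set where $\|\theta_j-\theta_j^*\|\le r/(GH)$ for all $j$ and $\varrho^2\le\sigma^2\le\varrho^2(1+1/T)$. On $\mathcal B$, the likelihood is at least $e^{-1/2}(2\pi e\varrho^2)^{-T/2}$.

Under the slab, $\lambda\|\theta_j\|/\sigma$ has the $\text{Gamma}(g,1)$ law, which gives $[0,x]$ mass at least $(\min\{x,g\}/(eg))^g$. Moving the center of a ball from zero to $\theta_1^*$ multiplies its mass by at least $e^{-\lambda\|\theta^*\|/\sigma}$. In the spike-and-slab model, the first group alone is active with probability at least $1/(4c_0)$. Hence $\mathcal B$ has prior mass at least $e^{-K_1\Lambda}$ in both models, for a constant $K_1$.

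The marginal likelihood at $\lambda$, and so also at $\widehat\lambda$, is therefore at least $\frac14e^{-K_1\Lambda}(2\pi e\varrho^2)^{-T/2}$. Outside the stated event, the likelihood maximized over $\sigma$ is at most $e^{-K\Lambda/2}(2\pi e\varrho^2)^{-T/2}$. Taking $K$ large proves the lemma. ∎

We may take $H=\sqrt g$ for standardized regressors and $H=1$ for orthonormalized ones.

### A.3. Proofs of the main results

**Proof of Theorem 3.1.** On the event (A4), $\log\bar Q\le KT\log T$. Lemma A.4 holds for every value of the penalties, so it also applies to plug-in values. It gives
$$
\mathbb E[\|\theta_1\|^2\mid y]\le KC^2T^2\log T/\underline\lambda^2.
$$
Put $L:=\log(T/\underline\lambda)$ and $L':=L+3\log C+\log\log T$. By (A4) and Markov's inequality, $P_1\in\mathcal P(p,L')$ with high posterior probability. The same inclusion holds at the posterior mean and median, whose first blocks have squared norm at most $2\mathbb E[\|\theta_1\|^2\mid y]$.

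Since $L\ge\frac12\log T$, Definition 1 gives $n(p,L')\le(1+o(1))\,n(p,L)+o(\sqrt C)$. Proposition A.1(i) completes the proof.

Each polynomial $u^i-1-i(u-1)$ of the restricted basis has coefficient norm $2i$ and value at least one at zero. For that basis we therefore have $\|P_1\|_1\le KC^{3/2}\|\theta_1\|$, and the same argument applies. ∎

**Proof of Theorem 3.2.** The lower bound is Theorem 3.1 if $s<\infty$, and is trivial otherwise. For the upper bound, Lemma A.3 gives, uniformly in $\theta$,
$$
\|y-Z\theta\|^2/T=(1+o_P(1))(\sigma_0^2+R(\theta)).\tag{A7}
$$
If $s=0$, put $w=0$ and $\theta^*=0$. Otherwise $\bigcup_{s'<s}\mathcal V_{s'}$ is dense in $\mathcal V_s$, so we can choose $s'\in(0,s)$ and $w\in\mathcal V_{s'}$ with $\|w-w_0\|_\Sigma^2\le D_s(w_0)+\delta/2$. Apply Proposition A.1(ii) with $L_T=\log(T/\lambda)$, and let $\theta^*$ represent the resulting polynomial in the first group. By (A4), for some $\delta'>0$,
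$$
\lambda\|\theta^*\|\le KT\sqrt C\,e^{-\delta'\sqrt N}=o(T).
$$
In both cases $R(\theta^*)\to\|w-w_0\|_\Sigma^2$. Lemma A.6 with $r=1/T$ has $\Lambda=o(T)+O(Gg\log T)=o(T)$. Together with (A7), it gives $R\le D_s(w_0)+\delta$ with high posterior probability. ∎

**Proof of Corollary 3.1.** Identify $v\in\ell^2$ with its power series on the unit disc. The generating function of the Laguerre polynomials gives
$$
\sum_cv_cz^c=\frac1{1-z}\int_0^\infty\widehat v(t)\exp\left(-\frac t2\,\frac{1+z}{1-z}\right)dt.
$$
Multiplication by $S(z):=\exp\left(-\frac s2\frac{1+z}{1-z}\right)$ translates $\widehat v$ by $s$. It is therefore an isometry of $\ell^2$ onto $\mathcal V_s^\perp$. By duality,
$$
D_s(w_0)=\sup_{0\ne v\perp\mathcal V_s}\frac{\langle w_0,v\rangle^2}{\langle v,\Sigma^{-1}v\rangle},\qquad
\langle v,\Sigma^{-1}v\rangle=(1-\phi^2)v_0^2+\sum_{c\ge1}(v_c-\phi v_{c-1})^2.
$$
Write $v(z)=S(z)h(z)/(1-\phi z)$, where $h$ ranges over $\ell^2$. The ratio becomes
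$$
\frac{S(\rho)^2}{(1-\phi\rho)^2}\cdot\frac{\left(\sum_ch_c\rho^c\right)^2}{(1-\phi^2e^{-s})h_0^2+\sum_{c\ge1}h_c^2}.
$$
The Cauchy–Schwarz inequality, with its case of equality, gives the formula. ∎

**Proof of Theorem 3.3.** (i) Take $E_T=T$ in Lemma A.5. Put $L_T=6k$ if $p\ge k$, and $L_T=\infty$ otherwise. In both cases $P_1\in\mathcal P(p,L_T)$ with high posterior probability, and $n(p,L_T)\le4k$. Proposition A.1(i) applies with $s=16A^2\limsup T/C<\infty$. Short memory gives $D_s(w_0)>0$, and $s=0$ if $C/T\to\infty$.

(ii) Let $A$ be the constant of Lemma A.5 for $M=1$, and put $E_T:=\min\{(p/(7A))^2,T\}$. Then $6k\le p$. Among the weight vectors of polynomials of degree at most $p$, let $v$ be a unit vector orthogonal to all those of lower degree. Set $w_{0,T}:=\sqrt{E_T/T}\,v$. By Lemma A.5, $\|P_1\|_1\le e^p$ with high posterior probability.

The inner product $\langle w[P_1],v\rangle$ depends only on the coefficient of $u^p$ in $P_1$. The monic Chebyshev polynomial of degree $p$ for $[0,1]$ is bounded there by $2\cdot4^{-p}$. Therefore
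$$
|\langle w[P_1],v\rangle|\le2\sqrt C\,(e/4)^p=o(1/T).
$$
It follows that $R_1\ge\kappa^{-1}\langle w[P_1]-w_{0,T},v\rangle^2\ge E_T/(2\kappa T)$. ∎

**Proof of Theorem 3.4.** Relation (A7) holds in every case, because $Ggq=o(T)$.

(i) Given $\delta>0$, choose a finite $s>0$ and $w\in\mathcal V_s$ with $\|w-w_0\|_\Sigma^2\le\delta/2$. Since $n(p,p/2)^2/C\to\infty$, Proposition A.1(ii) gives $P_T\in\mathcal P(p,p/2)$ with $w[P_T]\to w$. Let $\theta^*$ represent $P_T$.

For standardized regressors and $\lambda=e^{-p}$, (A4) gives $\lambda\|\theta^*\|\to0$. With $r=1/T$, we get $\Lambda=O(p^2+p\log T)=o(T)$.

For orthonormalized regressors, $\|\theta^*\|=\|X_1w[P_T]\|/\sqrt T\le K$ with probability tending to one. With $\lambda=g$ and $r=g/T$, we get $\Lambda=O(\log T+g\log(T/g))=o(T)$. In both cases, Lemma A.6 and (A7) give $R\le\delta$ with high posterior probability.

(ii) Let $\theta^*$ represent the true weights, and take $r=1/T$. For standardized regressors, (A3) and (A4) give $\|\theta^*\|\le K\sqrt C(8e)^p$, so $\Lambda=O(p^2)$. For orthonormalized regressors, $\Lambda=O(p\log T)$. In both cases $\Lambda=O(T)$, and Lemma A.6 gives $\|y-Z\theta\|^2\le\|\varepsilon\|^2+K\Lambda$ with high posterior probability.

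Let $\varepsilon_Z$ be the projection of $\varepsilon$ on the column space of $Z$. Then
$$
\|y-Z\theta\|^2\ge\|\varepsilon\|^2-2\|\varepsilon_Z\|^2+\tfrac12\|Z(\theta-\theta^*)\|^2.
$$
The variable $\|\varepsilon_Z\|^2/\sigma_0^2$ is chi-square with at most $Gg$ degrees of freedom, so it is at most $K\Lambda$ with probability tending to one. Hence $\|Z(\theta-\theta^*)\|^2\le K\Lambda$, and Lemma A.3 gives $R\le K\Lambda/T$. ∎
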